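# A Quadratic-Size Characterization of Edge-Path Matrices and Small Models for the Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

The minimum evolution problem asks for a shortest edge-weighted binary tree on $n$ taxa whose path lengths dominate given distances. Catanzaro, Labbé, Pesenti and Salazar-González showed that the edge-path incidence matrix of such a tree is determined by a block of $\Theta(n^2)$ binary entries, and characterized this block by $\Theta(n^4)$ inequalities. We characterize the same block, together with the edge weights (scaled to total at most 1) and all the path lengths, by a linear system with $O(n^2)$ nonzero coefficients and exactly $\lceil\log_2(2n-5)!!\rceil$ binary variables. No linear system describing the block has fewer integer variables, and no rational one has fewer than $(n-3)^2$ inequalities. We also give a model with only $n\log_2n+O(n)$ variables in all and $O(n^3\log^4n)$ constraints. Among models in which the distances occur only in the right-hand side, the size of the first is optimal up to a constant factor, and the number of variables of the second is optimal up to the $O(n)$ term. These results concern model size, not solution time.

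**Keywords:** phylogenetic estimation; minimum evolution criterion; edge-path incidence matrices; formulation size

## 1. INTRODUCTION

A *phylogenetic tree* (PT) on $n\ge4$ taxa is an unrooted tree whose leaves are the taxa and whose other vertices have degree three. There are $K=(2n-5)!!$ such trees. Each is represented by its *edge-path incidence* (EPT) matrix $\mathbf X$, which has a row for each pair of taxa, a column for each of the $2n-3$ edges, and a 1 where the edge lies on the path joining the pair.

Let $\mathbf D=\{d_{ij}\}$ be a symmetric matrix of non-negative distances, and let the vector $\mathbf D^\triangle$ list its entries above the diagonal. The *Minimum Evolution Problem* (MEP), which goes back to [2, 22], is the following.

**Model 1.**
$$z^*(\mathbf D)=\min\{\|\mathbf w\|_1:\ \mathbf{Xw}\ge\mathbf D^\triangle,\ \mathbf w\ge0,\ \mathbf X\text{ is an EPT matrix}\}.$$

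The problem is invariant under scaling, so we assume throughout that $\mathbf D$ is *normalized*, meaning that $d_{ij}\le2/n$ for all pairs. Weight $1/n$ on each external edge is then feasible. Hence all optimal weights lie in $W=\{\mathbf w\ge0:\|\mathbf w\|_1\le1\}$.

Catanzaro et al. [4] observed that $\mathbf X$ is determined by an $(n-1)\times(n-3)$ block $\mathbf F$, which we call its *core*. Their Theorem 1 characterizes cores by two forbidden $2\times2$ submatrices and by conditions on the column sums. It gives $\Theta(n^4)$ inequalities, and linearizing the product $\mathbf{Xw}$ adds $\Theta(n^3)$ continuous variables. The result is their edge-path model. They also propose a flow model, which has $\Theta(n^3)$ constraints besides an exponential family.

Later work on MEP includes the branch-price-and-cut algorithm of [3] and the two compact models of Fortz et al. [9], the better of which solves instances with up to 15 taxa. Trees have also been described by linear constraints for the balanced variant of the problem, where the edge weights are not decision variables. The path-length model of [5] and the split-membership model of [6] use $\Theta(n^3)$ variables. The model of Leahy and Skums [14] uses $O(n^2L)$ variables for trees of depth at most $L$, which is again cubic when all trees are allowed. We know of no earlier model for MEP with $o(n^3)$ constraints or with $o(n^2)$ variables.

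In this article we replace the characterization of [4] by one whose size is linear in the number of distances and which also delivers $\mathbf{Xw}$. We then show that MEP can be modeled in polynomial size with far fewer variables than there are distances. Table 1 summarizes the results. Logarithms are in base 2, and $\tilde O(\cdot)$ hides logarithmic factors.

TABLE 1. Sizes of models for MEP. The lower bounds hold under the assumptions of Theorem 3 or of Theorem 4.

| | Integer variables | All variables | Constraints |
|---|---|---|---|
| Edge-path model [4] | $\Theta(n^2)$ | $\Theta(n^3)$ | $\Theta(n^4)$ |
| Flow model [4] | $\Theta(n^2)$ | $\Theta(n^2)$ | exponential |
| Model 2 | $\lceil\log K\rceil$ | $O(n^2)$ | $O(n^2)$ |
| Model 3 | $n\log n+O(n)$ | $n\log n+O(n)$ | $O(n^3\log^4n)$ |
| Lower bound | $\lceil\log K\rceil$ | $n\log n-O(n)$ | $\Omega(n^2)$ |

Section 2.1 proves the new characterization and derives Model 2 from it. Section 2.2 presents Model 3. Section 3 establishes the lower bounds, and Section 4 closes with some open questions.

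## 2. MIXED-INTEGER PROGRAMMING MODELS

Both models read a PT as a word and obtain path lengths from the depths of lowest common ancestors.

### 2.1. Edge-Path Based Model

#### 2.1.1. Structure of the Edge-Path Matrices

Number the taxa $0,1,\dots,N$, where $N=n-1$. Deleting leaf 0 from a PT leaves a binary tree with $2N-1$ vertices, which we root at the former neighbor of 0. We identify each of these vertices with the edge that leaves it toward leaf 0.

The core $\mathbf F$ has a row for each taxon $i\ge1$ and a column for each internal vertex $v$ other than the root. Its entry $x_{iv}$ is 1 if $i$ descends from $v$, and 0 otherwise. As in [4], internal vertices are ordered by their smallest descendant taxon, with ancestors first in case of a tie. Cores and PTs are then in one-to-one correspondence.

We number the internal vertices $1,\dots,N-1$ in this order and give leaf $i$ the number $N-1+i$. The root has number 1, and we regard 0 as its parent. Every vertex then has a larger number than its parent.

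Let $h(v)$ be the *depth* of $v$, that is, the weight of the path from leaf 0 to $v$. Let $i\wedge j$ be the lowest common ancestor of $i$ and $j$. The components of $\boldsymbol\delta=\mathbf{Xw}$ are
$$\delta_{0i}=h(i),\qquad \delta_{ij}=h(i)+h(j)-2h(i\wedge j)\quad(1\le i<j\le N).\tag{1}$$

A *postfix word* of a rooted binary tree is defined recursively. The word of a leaf is its label. The word of a vertex whose children have words $U$ and $U'$ is $UU'\circ$. Letters thus correspond to vertices. A word is a postfix word if and only if every nonempty prefix has more labels than letters $\circ$ and the whole word has exactly one more.

The descendants of the letter in position $t$, itself included, fill an interval $[L_t,t]$. If the letter is a label, then $L_t=t$. If it is $\circ$ and $a=L_{t-1}$, then its children are in positions $a-1$ and $t-1$, and $L_t=L_{a-1}$.

#### 2.1.2. Switching Networks

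A *switch* has a control $c\in\{0,1\}$ and two inputs $y_0,y_1\in[0,1]$, and it outputs $y_c$. For such arguments, $y=y_c$ is the only solution of
$$-c\le y-y_0\le c,\qquad c-1\le y-y_1\le1-c.\tag{2}$$

A *network* is an acyclic arrangement of switches, fed by input bits, by input values in $[0,1]$, and by the constants 0 and 1. Every control must be computed from the input bits and the constants alone. The *size* of a network is its number of switches.

Suppose that we write (2) for every switch. By induction along the network, the inputs determine all the other variables, so integrality has to be imposed on the input bits only. This linearization of a circuit is classical (see [20]). We use three standard facts.

- **(N1)** If a multitape Turing machine computes a function of $\ell$ bits in $t\ge\ell$ steps, then a Boolean circuit with $O(t\log t)$ gates computes it, and this circuit can be built in time polynomial in $t$ [16]. The gates NOT and AND are switches with a constant input.
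- **(N2)** A binary tree of $O(m)$ switches selects one of $m$ values, given its address in binary. We call it a *selector*.
- **(N3)** Batcher's network sorts $m$ records with $O(m\log^2m)$ comparators [1]. If each record consists of an $O(\log m)$-bit key and one value, this takes $O(m\log^3m)$ switches.

The difficulty is that (1) requires $\Theta(n^2)$ lowest common ancestors. Each must be handled with $O(1)$ switches on average, although merely naming one takes about $\log n$ bits. The next lemma avoids this cost by passing to induced subtrees, in which the names become shorter. Recursion on induced subtrees is familiar from algorithms that compare phylogenies, such as [7].

For $m$ a power of two, an *$m$-tree* is a rooted binary tree with the $2m$ leaves $\rho_0,\dots,\rho_{m-1},\gamma_0,\dots,\gamma_{m-1}$. Each letter of its word is coded on $\log m+2$ bits.

**Lemma 1.** *There is a network of size $O(m^2)$ with the following property. Given a postfix word of an $m$-tree and a value in $[0,1]$ for each internal vertex, listed in the order of the word, its output $(i,j)$ is the value of $\rho_i\wedge\gamma_j$, for all $0\le i,j<m$.*

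**Proof.** For $m=1$ there is one internal vertex and no switch is needed. For $m\ge2$, divide the outputs into four groups according to the leading bits of $i$ and $j$. Fix one group, and call its $m/2$ leaves $\rho_i$ and its $m/2$ leaves $\gamma_j$ *kept*. Call an internal vertex kept if each of its two children has a kept leaf among its descendants.

By induction, the kept letters in the word of any vertex form either the empty word or a postfix word. In particular, the kept letters of the whole word describe an $(m/2)$-tree, once the leading bit of each index is dropped. The lowest common ancestor of two kept leaves is kept. It remains their lowest common ancestor in the new tree, because the two leaves still lie below different children of it.

A Turing machine finds the kept letters in one scan with a stack. At a leaf it pushes 1 if the leaf is kept, and 0 otherwise. At a letter $\circ$ it pops two bits, keeps the letter if both are 1, and pushes their disjunction. This takes $O(m\log m)$ steps. By (N1), $O(m\log^2m)$ switches produce the new word and a flag for each internal vertex, equal to 0 exactly when the vertex is kept.

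Sort the $2m-1$ values by the key (flag, place in the list), using (N3). The first $m-1$ values of the sorted list are those of the new tree, in the order of its word. The network for $m/2$ then gives all the outputs of the group.

The size therefore satisfies $S(1)=0$ and $S(m)\le4S(m/2)+Cm\log^3m$ for a constant $C$. Dividing by $m^2$ and iterating,
$$\frac{S(m)}{m^2}\le C\sum_{k\ge1}\frac{k^3}{2^k}=O(1).\qquad\blacksquare$$

To use as few binary variables as possible, we number the PTs by successive insertion of leaves, a well-known device (see [17]). We need this numbering to be decoded quickly.

**Lemma 2.** *There are a bijection $r\mapsto T(r)$ from $\{0,\dots,K-1\}$ to the PTs and a multitape Turing machine that, given $n$ and $r$, writes in $\tilde O(n)$ steps a postfix word of $T(r)$. Each letter is annotated with the number of its vertex and the number of its parent.*

**Proof.** Start from the one-letter word $1$. For $k=2,\dots,N$, choose $a_k\in\{1,\dots,2k-3\}$ and insert the two letters $k\,\circ$ just after letter number $a_k$. This subdivides the edge above the chosen vertex and attaches leaf $k$ there. Deleting leaf $k$ reverses the step, so the $K$ sequences $(a_2,\dots,a_N)$ correspond bijectively to the PTs. Define $T(r)$ by
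$$r=\sum_{k=2}^N(a_k-1)\prod_{l=2}^{k-1}(2l-3).$$

*Finding the digits.* Halve the range of $k$, divide $r$ by the product of the radices of the lower half, and repeat on the remainder and on the quotient. The products are computed beforehand along the same recursion. There are $O(\log n)$ levels, each involving $O(n\log n)$ bits. Multiplication and division of $\ell$-bit integers take $\tilde O(\ell)$ steps on a multitape machine ([18] and [12, Section 4.3.3]), so the total is $\tilde O(n)$.

*Finding the word.* Represent a run of consecutive insertions by the letters it inserts, with their positions at the end of the run, sorted by position. A single insertion gives $(k,a_k+1),(\circ,a_k+2)$. The initial letter is treated as a first insertion $(1,1)$.

Consider two consecutive runs, and let the second use the positions $q_1<q_2<\cdots$. When the runs are joined, these positions do not change. A letter of the first run in position $p$ moves to the $p$-th position not used by the second, namely $p+|\{j:q_j-j<p\}|$. Since $q_j-j$ is nondecreasing, one merge of the two lists computes all the new positions. Thus $O(\log n)$ rounds of merges produce the word in $\tilde O(n)$ steps.

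*Annotating it.* One scan with a stack finds, for each letter $\circ$, its smallest descendant taxon and the positions of its children. Sorting these letters by smallest taxon, and by decreasing position in case of a tie, gives the vertex numbers. A constant number of further merge sorts and scans copies each number to its own letter and to its children. ∎

#### 2.1.3. Edge-Path Model

We can now state the characterization.

**Theorem 1.** *For every $n\ge4$ one can build, in time polynomial in $n$, a linear system $\Sigma_n$ in continuous variables $\mathbf F,\mathbf w,\boldsymbol\delta,\mathbf y$ and binary variables $\mathbf b$ with the following properties.*

1. *A triple $(\mathbf F,\mathbf w,\boldsymbol\delta)$ extends to a solution of $\Sigma_n$ if and only if $\mathbf F$ is the core of the EPT matrix $\mathbf X$ of a PT, $\mathbf w\in W$, and $\boldsymbol\delta=\mathbf{Xw}$. The extension is then unique.*
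2. *The vector $\mathbf b$ has exactly $\lceil\log K\rceil$ components.*
3. *The system has $O(n^2)$ variables, constraints and nonzero coefficients. All its coefficients and right-hand sides belong to $\{0,\pm1,\pm2\}$.*

**Proof.** The system consists of the constraints $\mathbf w\in W$ and of the four parts below. Networks are written by means of (2), with the constants 0 and 1 represented by two fixed variables. Let $m$ be the least power of two with $m\ge2n$.

*The tree.* Read $\mathbf b$ as the binary expansion of an integer $r$. A comparison with the constant $K$ takes $O(n\log n)$ switches, and one equation requires its outcome to be $r<K$. Put $T=T(r)$. All the words, addresses and 0/1 values used below are obtained from the annotated word of $T$ by a constant number of sorts and scans. By Lemma 2 and (N1), they cost $\tilde O(n)$ switches.

*The depths.* Set $h_0=0$. For $v=1,\dots,2N-1$, a selector picks from $h_0,\dots,h_{v-1}$ the variable indexed by the parent of $v$. An equation sets $h_v$ equal to this output plus $w_v$. By induction on $v$, the variable $h_v$ is the depth of $v$, and so it lies in $[0,1]$. This part has size $O(n^2)$.

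*The path lengths.* In the word of $T$, replace each label $i$ by $\rho_i\gamma_i\circ$. Complete the result to the word of an $m$-tree by appending each missing label, followed by $\circ$. By means of $2m-1$ selectors, give the value $h_v$ to each original internal vertex $v$, and the value $h_0$ to each new internal vertex.

Apply Lemma 1 and call the outputs $y_{ij}$. For distinct taxa $i,j\ge1$ we have $y_{ij}=h(i\wedge j)$. By (1), the equations
$$\delta_{0i}=h_{N-1+i},\qquad\delta_{ij}=h_{N-1+i}+h_{N-1+j}-2y_{ij}$$
state that $\boldsymbol\delta=\mathbf{Xw}$. This part also has size $O(n^2)$.

*The core.* Start again from the word of $T$. Replace each label $i$ by $\rho_i$, and replace the letter $\circ$ of each vertex $v\in\{2,\dots,N-1\}$ by
$$\circ\ \gamma_{2v}\ \circ\ \gamma_{2v+1}\ \circ.$$
This hangs two new leaves on the edge above $v$. Complete the result to an $m$-tree as before. Give the value 1 to the parents of these leaves $\gamma_{2v}$, and the value 0 to all other internal vertices. Apply Lemma 1 and call the outputs $y'_{ij}$.

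If $i$ descends from $v$, then $\rho_i\wedge\gamma_{2v}$ is the parent of $\gamma_{2v}$ and $\rho_i\wedge\gamma_{2v+1}$ is the parent of $\gamma_{2v+1}$. Their values are 1 and 0. Otherwise $\rho_i$ lies outside the subtree rooted at the parent of $\gamma_{2v+1}$. This subtree contains both new leaves, so the two lowest common ancestors coincide. Hence the equations
$$x_{iv}=y'_{i,2v}-y'_{i,2v+1}$$
state that $\mathbf F$ is the core of $T$. The size is again $O(n^2)$.

We have shown that every solution gives a triple of the required form. Conversely, take such a triple. Its core determines $T$, and hence $\mathbf b$. Evaluating the four parts in order gives a solution, since all controls are 0 or 1 and all switch inputs lie in $[0,1]$. No choice arises in this evaluation, so the solution is unique. This proves Property 1. Properties 2 and 3, and the time bound, follow from the construction. ∎

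Since optimal weights belong to $W$, MEP is equivalent to the following program.

**Model 2.**
$$\min\|\mathbf w\|_1\qquad\text{s.t.}\qquad(\mathbf F,\mathbf w,\boldsymbol\delta,\mathbf y,\mathbf b)\text{ satisfies }\Sigma_n,\qquad\boldsymbol\delta\ge\mathbf D^\triangle.$$

The model has a bounded number of nonzero coefficients per entry of $\mathbf D$. Each PT corresponds to a single binary vector, so the model has no equivalent copies of a solution.

### 2.2. Postfix Word Model

Model 2 has a variable for every pair of taxa. We now dispense with these variables and keep only $O(n)$ continuous ones. The distance constraint for taxa $i$ and $j$ can be imposed at every position $t$ such that both lie in $[L_t,t]$. There are, however, $\Theta(n^2)$ possible intervals. We reduce their number with the rounding that Dahlgaard et al. [8] introduced for ancestry labeling. Lemma 3 adapts their layout to postfix words.

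Let $\varepsilon=1/\lceil\log n\rceil$ and $P=12N-1$. For an integer $x\ge1$, let $x^+$ be the least number of the form $\lfloor(1+\varepsilon)^k\rfloor$, $k=0,1,\dots$, that is at least $x$. Then $x\le x^+\le(1+\varepsilon)x$, and the set $\Lambda=\{x^+:1\le x\le P\}$ has $O(\log^2n)$ elements.

Put $J(t,\lambda)=[\max\{1,t-\lambda+1\},t]$. The *window* of position $t$ is $J(t,(t-L_t+1)^+)$. It contains $[L_t,t]$.

**Lemma 3.** *By attaching dummy leaves to its edges, every PT can be extended to a tree with a postfix word of length $P$ in which, for every $t$, each taxon in the window of $t$ descends from $t$.*

**Proof.** Write $*$ for a dummy leaf, and $n(v)$ for the number of taxa that descend from $v$. For a leaf $v$, let $U_v$ be its label. If $v$ has children $v',v''$ with $n(v')\ge n(v'')$, call $v''$ *light* and put
$$U_v=U_{v'}\,(*\,\circ)^\mu\,U_{v''}\,\circ,\qquad\mu=\lceil\varepsilon|U_{v''}|/2\rceil.$$
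Each pair $*\,\circ$ attaches a dummy leaf to the edge above $v'$. We have $|U_v|\le|U_{v'}|+(1+\varepsilon)|U_{v''}|+3$ and $2n(v'')\le n(v)$. Induction gives
$$|U_v|\le(4n(v)-3)(1+\varepsilon)^{\log n(v)}.$$
The word of the root therefore has length less than $4eN<11N$. This length is odd, so we can append pairs $*\,\circ$ until it equals $P$.

The window of a leaf contains only that leaf. By induction on the construction, the subword $[L_t,t]$ of a letter $\circ$ is a prefix either of the whole word or of $U_{v''}$ for some light vertex $v''$. In the first case the window equals $[L_t,t]$. In the second case it extends to the left of $L_t$ by at most $\varepsilon|U_{v''}|\le2\mu$ positions, and these hold no taxon. ∎

Let $\kappa=\lceil\log(P+1)\rceil$. The model uses the following variables:

- $\mathbf b_i\in\{0,1\}^\kappa$ encodes the position of taxon $i$, and $u_i$ is its depth.
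- $s_t\in\{0,1\}$ equals 1 if position $t$ holds a leaf.
- $w_t$ and $h_t$ are the edge weight and the depth of the vertex in position $t$.
- $(p_t,q_t)$ stands for $(L_t,L_t^2)$.
- $(p'_t,q'_t)$ stands for $(\lambda,\lambda^2)$, where $\lambda=(t-L_t+1)^+$.

Encoding alternatives by binary digits or by points of a parabola is a known technique (see [21] and [11]).

A *dyadic interval* $Q$ is the set of $\kappa$-bit integers with some prescribed leading bits. Let $g_i(Q)$ be the number of these bits at which $\mathbf b_i$ disagrees, and write $g_i(t)$ for $g_i(\{t\})$. The function $g_i(Q)$ is affine in $\mathbf b_i$, and it vanishes exactly when the position of $i$ lies in $Q$. Fix a partition $\mathcal Q(t,\lambda)$ of $J(t,\lambda)$ into at most $2\kappa$ dyadic intervals. Define also the affine functions
$$\phi_t(a)=q_t-2ap_t+a^2,\qquad\phi'_t(\lambda)=q'_t-2\lambda p'_t+\lambda^2.$$

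Finally, let $M=4P^2$. We write $[G]\Rightarrow f=f'$ for the linear constraints $-MG\le f-f'\le MG$, taken componentwise, and we call $G$ the *guard*. Below, $i$ and $j$ range over $1,\dots,N$, and $t$ ranges over $1,\dots,P$.

**Model 3.** Minimize $\sum_tw_t$ subject to

$$1\le\sum_{l=0}^{\kappa-1}2^lb_{il}\le P,\qquad s_t+g_i(t)\ge1\qquad\forall i,t\tag{3}$$

$$g_i(t)+g_j(t)\ge1\qquad\forall i<j,\ \forall t\tag{4}$$

$$\sum_{a=1}^t(2s_a-1)\ge1\qquad\forall t,\text{ with equality for }t=P\tag{5}$$

$$[1-s_t]\Rightarrow(p_t,q_t)=(t,t^2)\qquad\forall t\tag{6}$$

$$[s_t+\phi_{t-1}(a)]\Rightarrow(p_t,q_t)=(p_{a-1},q_{a-1})\qquad\forall\,2\le a<t\tag{7}$$

$$[s_t+\phi_{t-1}(a)]\Rightarrow(h_{a-1},h_{t-1})=(h_t+w_{a-1},\,h_t+w_{t-1})\qquad\forall\,2\le a<t\tag{8}$$

$$[\phi_t(a)]\Rightarrow(p'_t,q'_t)=(\lambda,\lambda^2),\ \text{ where }\lambda=(t-a+1)^+\qquad\forall\,1\le a\le t\tag{9}$$

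$$[g_i(t)]\Rightarrow u_i=h_t\qquad\forall i,t\tag{10}$$

$$h_P=w_P,\qquad w_t\ge0,\qquad u_i\ge d_{0i}\qquad\forall i,t\tag{11}$$

$$u_i+u_j-2h_t+M\big(g_i(Q)+g_j(Q')+\phi'_t(\lambda)\big)\ge d_{ij}\tag{12}$$

where (12) is imposed for all $i<j$, all $t$, all $\lambda\in\Lambda$ and all $Q,Q'\in\mathcal Q(t,\lambda)$.

Constraints (3)–(5) choose a word, constraints (6)–(10) parse it, and constraints (11)–(12) impose the distances.

**Theorem 2.** *For every normalized $\mathbf D$, the optimal value of Model 3 is $z^*(\mathbf D)$, and every optimal solution yields an optimal PT. The model has $n\log n+O(n)$ binary variables, $O(n)$ continuous variables and $O(n^3\log^4n)$ constraints.*

**Proof.** *From a solution to a PT.* By (5), the variables $s_t$ describe a postfix word. By (3) and (4), the taxa occupy distinct leaves of it. Regard the other leaves as dummies, and join leaf 0 to the root by an edge of weight $w_P$.

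We claim that $(p_t,q_t)=(L_t,L_t^2)$, so that $\phi_t(a)=(L_t-a)^2$. For a leaf this is (6). For a letter $\circ$, put $a=L_{t-1}$. By induction on $t$, the guard of (7) vanishes, and the claim follows from $L_t=L_{a-1}$.

Constraints (8) and (11) now make $h_t$ the depth of position $t$, and (10) makes $u_i$ the depth of taxon $i$. By (9), $\phi'_t(\lambda)=0$ for $\lambda=(t-L_t+1)^+$.

Given $i<j$, let $t$ be the position of $i\wedge j$. Both taxa lie in the window of $t$, so one of the constraints (12) reduces to $u_i+u_j-2h_t\ge d_{ij}$. By (1) and (11), all path lengths dominate $\mathbf D$. Delete the edges that lie on no path between taxa and suppress the vertices of degree two. This leaves a feasible PT of length at most $\sum_tw_t$.

*From an optimal PT to a solution.* Extend an optimal PT by Lemma 3. Give weight 0 to the dummy edges, and share the weight of each subdivided edge among its pieces. The length is still $z^*(\mathbf D)\le1$. Give all variables their intended values, so that (3)–(5) and (11) hold.

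Every guard in (6)–(10) is a non-negative integer. When it is 0, the corresponding equations are true. When it is positive, the constraints hold because the two sides differ by at most $M$.

In (12), if the term multiplied by $M$ is positive, the left-hand side is at least $M-2\ge d_{ij}$. If this term is 0, then $i$ and $j$ lie in the window of $t$, and by Lemma 3 they descend from $t$. Hence $h_t\le h(i\wedge j)$, and the left-hand side is at least $\delta_{ij}\ge d_{ij}$.

*Size.* There are $N\kappa+P$ binary variables and $6P+N$ continuous ones. Constraints (12) number at most $N^2P|\Lambda|(2\kappa)^2=O(n^3\log^4n)$, and the others number $O(n^3)$. ∎

## 3. LOWER BOUNDS

We first bound the size of any characterization of the cores, and then the size of models that may represent trees in any way. Both bounds on integer variables use the parity argument of the midpoint lemma of Lubin et al. [15].

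### 3.1. Bounds for Edge-Path Matrices

**Theorem 3.** *Consider a system of linear equations and inequalities, with any number of integer and continuous variables, whose solutions project exactly onto the set of cores. It has at least $\lceil\log K\rceil$ integer variables. If its coefficients are rational, it also has at least $(n-3)^2$ inequalities, bounds on variables included.*

**Proof.** Choose a solution for each of the $K$ cores. With fewer than $\log K$ integer variables, two of these solutions have the same parity in every integer variable. Their midpoint is then a solution whose matrix $\mathbf F$ has an entry $1/2$, a contradiction.

For the second claim, let $Z$ be the space of directions that satisfy the homogeneous equations, and let $\mathbf A$ be the matrix of the inequalities. Suppose that some direction in $Z\cap\ker\mathbf A$ changes $\mathbf F$. This subspace is rational, so some integer direction in it does too. Adding multiples of that direction to a solution makes $\mathbf F$ unbounded, which is impossible.

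Hence the rank of $\mathbf A$ is at least the dimension of the projection of $Z$ on the variables $\mathbf F$. This dimension is in turn at least the affine dimension of the set of cores.

For a permutation $\pi$ of $\{2,\dots,N\}$, consider the comb whose core has as columns the incidence vectors of the sets $\{1,\pi_1,\dots,\pi_l\}$, for $l=N-2,\dots,1$. Put the all-ones vector before these columns and the first unit vector after them. The differences of consecutive columns then give the permutation matrix of $\pi$, with its columns reversed and a zero row added. So an affine image of these cores is the set of permutation matrices of order $n-2$, which has affine dimension $(n-3)^2$. ∎

Thus the number of integer variables in Theorem 1 is optimal for every $n$, and the size is optimal among rational systems up to a constant factor.

### 3.2. Bounds for Right-Hand Side Models

Some restriction on the use of $\mathbf D$ is needed here, since otherwise the single constraint $z\ge z^*(\mathbf D)$ would count as a model. A *right-hand side model* is a program
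$$\min\{\mathbf c^t\mathbf y:\ \mathbf{Ay}\ge\mathbf a+\mathbf{BD}^\triangle,\ \ y_k\in\mathbb Z\text{ for }k\in I\},$$
where $\mathbf A,\mathbf B,\mathbf a,\mathbf c$ and $I$ depend on $n$ only. We require the minimum to be attained and equal to $z^*(\mathbf D)$ for every normalized $\mathbf D$ that satisfies the triangle inequality. Models 2 and 3 are of this kind.

We use the argument behind the traveling salesman bound of [4, 13]. For a Hamiltonian cycle $\sigma$ on the taxa, let $\mathbf D(\sigma)$ be its length. In a PT, the paths between consecutive taxa of $\sigma$ use each edge a positive even number of times. Call $\sigma$ a *tour* of the PT if each edge is used exactly twice. Every plane drawing of the PT gives a tour. If a PT has feasible weights $\mathbf w$ and $\sigma$ is one of its tours, then
$$\|\mathbf w\|_1\ge\mathbf D(\sigma)/2.\tag{13}$$

Let $\mathbf D_T$ be the matrix of path lengths of $T$ when every edge has weight $1/n^2$, and put $\ell=(2n-3)/n^2$. Then $\mathbf D_T(\sigma)/2\ge\ell$, with equality exactly for the tours of $T$. Together with (13), this gives $z^*(\mathbf D_T)=\ell$.

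**Lemma 4.** *If $R$ and $T$ are different PTs, then some tour $\sigma$ of $R$ satisfies $\mathbf D_T(\sigma)/2>\ell$.*

**Proof.** A PT is determined by its subtrees on four leaves [19]. So there are taxa $i,j,k,l$ such that an edge of $R$ separates $\{i,j\}$ from $\{k,l\}$, while an edge $e$ of $T$ separates $\{i,k\}$ from $\{j,l\}$. Draw $R$ so that these taxa appear in the cyclic order $i,j,k,l$. The resulting tour of $R$ uses $e$ at least four times, so it is not a tour of $T$. ∎

**Theorem 4.** *Every right-hand side model has at least $\lceil\log K\rceil$ integer variables and at least $n(n-3)/2+1$ constraints.*

**Proof.** Choose an optimal solution for each matrix $\mathbf D_T$. If $|I|<\log K$, the solutions of two trees $T\ne T'$ have the same parities on $I$. Their midpoint is feasible for $\mathbf D=(\mathbf D_T+\mathbf D_{T'})/2$, so $z^*(\mathbf D)\le\ell$.

An optimal PT $R$ for $\mathbf D$ differs from one of the two trees, say $T$. The tour $\sigma$ of Lemma 4 satisfies $\mathbf D_T(\sigma)/2>\ell$ and $\mathbf D_{T'}(\sigma)/2\ge\ell$. By (13), $z^*(\mathbf D)>\ell$, a contradiction.

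For the second claim, let $\boldsymbol\Theta$ be a symmetric matrix with zero diagonal such that $\mathbf B\boldsymbol\Theta^\triangle=0$, and fix a PT $T$. The off-diagonal entries of $\mathbf D_T$ lie strictly between 0 and $2/n$ and satisfy the triangle inequalities strictly. For small $|\tau|$, the matrix $\mathbf D=\mathbf D_T+\tau\boldsymbol\Theta$ is therefore admissible. It gives the same program as $\mathbf D_T$, so $z^*(\mathbf D)=\ell$.

By Lemma 4 and (13), for small $|\tau|$ every PT other than $T$ needs length greater than $\ell$. Hence $T$ is optimal for $\mathbf D$. For each tour $\sigma$ of $T$, inequality (13) gives $\ell\ge\ell+\tau\boldsymbol\Theta(\sigma)/2$. Both signs of $\tau$ are allowed, so $\boldsymbol\Theta(\sigma)=0$.

Every Hamiltonian cycle is a tour of some comb. The row space of $\mathbf B$ thus contains the incidence vectors of all Hamiltonian cycles. Their affine hull has dimension $n(n-3)/2$ [10] and does not contain the origin. Hence $\mathbf B$ has rank at least $n(n-3)/2+1$. ∎

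Since $K\ge(n-2)!$, we have $\log K\ge n\log n-O(n)$. The total number of variables of Model 3 is therefore within $O(n)$ of the minimum for right-hand side models.

All models of this class have weak linear relaxations. The matrix with all distances equal to $1/n$ has $z^*=1/2$. It is also the average, over all subsets of taxa, of the matrices with distance $2/n$ across the corresponding cut and 0 elsewhere. Each of these has $z^*\le2/n$, so averaging their optimal solutions gives a fractional solution of value at most $2/n$. A bound computed from $\mathbf D$, such as the traveling salesman bound of [4], can be added to either model as one further constraint.

## 4. CONCLUSION

The cores of EPT matrices, together with normalized edge weights and the resulting path lengths, can be described with $O(n^2)$ nonzero coefficients and $\lceil\log(2n-5)!!\rceil$ binary variables. The second number is exactly optimal, and the first is optimal in order among rational systems. MEP also admits a polynomial-size model with $n\log n+O(n)$ variables in all.

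We have made no computational experiments. The hidden constants are large, and we do not claim that these models outperform existing ones on instances of the sizes now solved. It remains open whether a quadratic-size model with small constants exists, and whether a right-hand side model can have $\tilde O(n)$ variables and $\tilde O(n^2)$ constraints at the same time.

## REFERENCES

[1] K.E. Batcher, Sorting networks and their applications, Proc AFIPS Spring Joint Computer Conference, 1968, pp. 307–314.

[2] W.A. Beyer, M. Stein, T. Smith, and S. Ulam, A molecular sequence metric and evolutionary trees, Math Biosci 19 (1974), 9–25.

[3] D. Catanzaro, R. Aringhieri, M. Di Summa, and R. Pesenti, A branch-price-and-cut algorithm for the minimum evolution problem, Eur J Oper Res 244 (2015), 753–765.

[4] D. Catanzaro, M. Labbé, R. Pesenti, and J.-J. Salazar-González, Mathematical models to reconstruct phylogenetic trees under the minimum evolution criterion, Networks 53 (2009), 126–140.

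[5] D. Catanzaro, R. Pesenti, A. Sapucaia Barboza, and L. Wolsey, Optimizing over path-length matrices of unrooted binary trees, Math Program (2025).

[6] L. Chindelevitch, M. Penn, and S. Bhatt, A compact weight-space integer programming formulation for balanced minimum evolution, arXiv:2610.23947, 2026.

[7] R. Cole, M. Farach-Colton, R. Hariharan, T. Przytycka, and M. Thorup, An $O(n\log n)$ algorithm for the maximum agreement subtree problem for binary trees, SIAM J Comput 30 (2000), 1385–1404.

[8] S. Dahlgaard, M.B.T. Knudsen, and N. Rotbart, A simple and optimal ancestry labeling scheme for trees, Proc ICALP, 2015; arXiv:1407.5011.

[9] B. Fortz, O. Oliveira, and C. Requejo, Compact mixed integer linear programming models to the minimum weighted tree reconstruction problem, Eur J Oper Res 256 (2017), 242–251.

[10] M. Grötschel and M.W. Padberg, On the symmetric travelling salesman problem I: Inequalities, Math Program 16 (1979), 265–280.

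[11] J. Huchette and J.P. Vielma, A mixed-integer branching approach for very small formulations of disjunctive constraints, preprint, 2017.

[12] D.E. Knuth, The art of computer programming, Vol. 2, 3rd edition, Addison-Wesley, Reading, MA, 1997.

[13] C. Korostensky and G.H. Gonnet, Using traveling salesman problem algorithms for evolutionary tree construction, Bioinformatics 16 (2000), 619–627.

[14] B. Leahy and P. Skums, A compact rooted-tree ILP formulation for the balanced minimum evolution problem, arXiv:2612.04269, 2026.

[15] M. Lubin, J.P. Vielma, and I. Zadik, Mixed-integer convex representability, Math Oper Res 47 (2022), 720–749.

[16] N. Pippenger and M.J. Fischer, Relations among complexity measures, J ACM 26 (1979), 361–381.

[17] F.J. Rohlf, Numbering binary trees with labeled terminal vertices, Bull Math Biol 45 (1983), 33–40.

[18] A. Schönhage and V. Strassen, Schnelle Multiplikation großer Zahlen, Computing 7 (1971), 281–292.

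[19] C. Semple and M. Steel, Phylogenetics, Oxford University Press, New York, NY, 2003.

[20] L.G. Valiant, Reducibility by algebraic projections, Enseign Math 28 (1982), 253–268.

[21] J.P. Vielma and G.L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, Math Program 128 (2011), 49–72.

[22] M.S. Waterman, T.F. Smith, M. Singh, and W.A. Beyer, Additive evolutionary trees, J Theoretical Biol 64 (1977), 199–213.
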